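\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[textwidth=6.5in,textheight=9in]{geometry}
\usepackage{enumitem}
\setenumerate{label=\textup{(\roman*)},leftmargin=2pc}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hb}{\hat\beta}
\newcommand{\tb}{\tilde\beta}
\newcommand{\eps}{\varepsilon}
\newcommand{\en}{\mathsf{e}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Err}{\operatorname{Err}}

\title{The Minimal Penalty for a Smooth and Locally Sparse Curve Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which concave penalties make a smoothing spline vanish on the null region of the curve that it estimates. A smooth periodic curve is observed in Gaussian noise, on a regular grid or in continuous time. The criterion adds $\int p(|f|)$, for example the functional SCAD, to a roughness penalty. We construct an explicit minimal penalty $p_*$. If $p$ dominates a large multiple of $p_*$, then with high probability every global minimizer is exactly zero on the null region, outside a boundary layer. If $p$ falls below a small multiple of $p_*$ at even one point, then with high probability no global minimizer has a long null interval. We also find, up to constants, the worst-case uniform error of every sparse tuning. The constants do not depend on the grid size. It follows that the functional SCAD, multiplied by the grid size, is locally sparse and rate minimax when suitably tuned. In contrast, a penalty with the continuity property of Fan and Li can be locally sparse only if its error is of the order of the unsmoothed noise or larger. In continuous time we find two thresholds with exact constants, one for a null interval and one for a zero set of positive measure.
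\end{abstract}

\textit{keywords:} bridge penalty, free boundary, functional SCAD, null region, smoothing spline.

\section{Introduction}

This paper concerns the estimation of a smooth curve $\beta(t)$ from the observations
\begin{equation}
Y(t)=\beta(t)+\eps\sqrt M\,z_t,\qquad t=1/M,2/M,\ldots,1,\label{eq:model}
\end{equation}
where the $z_t$ are independent standard normal variables. If $n$ measurements of variance $\sigma^2$ are shared equally among the $M$ points and averaged, then $\eps=\sigma/\sqrt n$. The case $M=n$ is ordinary nonparametric regression, and $M=\infty$ will denote the white noise model. The curve may be locally sparse, meaning that it vanishes on some intervals. We want an estimate that is accurate everywhere and exactly zero on those intervals.

For a vector of parameters, the penalties that produce exact zeros are well understood. \citet{AF} and \citet{FL} showed that a singularity of the penalty at the origin is what creates a thresholding rule. They asked for a rule that is at once sparse, continuous in the data and unbiased for large signals, and the SCAD penalty meets all three requirements. The bridge penalties $\lambda u^\alpha$ of \citet{FF} give sparse rules for all $\alpha\le1$.

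Local sparsity of a function was studied in functional linear regression by \citet{JWZ}, \citet{ZWW} and \citet{HH}. \citet{WK} and \citet{WMBL} proved consistency and sparsistency of group bridge penalties applied to a basis expansion, the former in nonparametric regression. \citet{PAJ} combined an $L^1$ penalty with a roughness penalty in discriminant analysis and described the thresholding behavior of the population solution.

Our starting point is \citet{LCWW}. They introduced the functional SCAD $\int p_\lambda(|f|)$ and added it to a roughness penalty in one criterion. Smoothness is then governed by the roughness penalty, so the basis can be large. They studied functional linear regression, and proposed spline smoothing as a problem for future work. Their proposal raises a basic question: what replaces the sparsity condition of Fan and Li when the parameter is a curve? The results known to us give sufficient conditions for particular penalties. They do not say which penalties work, or how much accuracy a given penalty must give up to produce zeros.

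We answer both questions for model \eqref{eq:model}, with a periodic curve and an arbitrary concave penalty. The one condition at the origin is replaced by one condition at each resolution between the grid spacing and the bandwidth. These conditions are necessary and sufficient up to a constant factor (Theorem~\ref{thm:sparse}). Among tunings that satisfy them, we give matching upper and lower bounds for the uniform error (Theorem~\ref{thm:error}). In continuous time we find the exact constants at which zeros appear (Theorem~\ref{thm:exact}). There are two thresholds, and between them the zero set can have positive measure although it contains no interval.

These results solve the smoothing problem of \citet{LCWW} in this model: their penalty, with their multiplier, gives exact zeros and the minimax rate. They also show that the three requirements of Fan and Li are incompatible with consistency when $M=n$, and they determine the best rate of each concave bridge penalty.

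The criterion is a higher order, randomly forced relative of the free boundary functionals of \citet{AC} and \citet{AP}; see \citet{NZ} for recent second order results with singular data. Our proofs use local energy comparisons, in the spirit of \citet{Bernis}, and the hole-filling device of \citet{Widman}.

Section~\ref{sec:method} defines the estimator and the minimal penalty. Section~\ref{sec:theory} states the main theorems. Section~\ref{sec:app} applies them to familiar penalties and returns to functional linear regression. Section~\ref{sec:conc} discusses limitations, and the Appendix contains the proofs of the theorems.

\section{Methodology}\label{sec:method}

\subsection{Smoothing with a Functional Penalty}

Let $\T=\R/\mathbb Z$ and fix an integer $m\ge1$. For finite $M$, functions are defined on the grid, and we write
\[
\int_I f=\frac1M\sum_{t\in I}f(t),\qquad Df(t)=M\{f(t+1/M)-f(t)\},\qquad \xi(f)=\frac1{\sqrt M}\sum_t z_tf(t).
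\]
For $M=\infty$, functions belong to the Sobolev space $H^m(\T)$, the symbols $\int$ and $D$ have their usual meanings, and $\xi(f)=\int f\,dW$ for a Brownian motion $W$. In both cases $\|f\|^2=\int f^2$, and the data are equivalent to the linear functional
\[
y(f)=\int\beta f+\eps\,\xi(f).
\]
The estimator $\hb$ is a global minimizer of
\begin{equation}
Q(f)=\int f^2-2y(f)+\gamma\int(D^mf)^2+\int p(|f|),\qquad \gamma=h^{2m}.\label{eq:Q}
\end{equation}
For finite $M$ the first two terms equal $\int(Y-f)^2$ up to a constant. When $p\equiv0$ the minimizer is the smoothing spline, in the discrete form of \citet{Whittaker} if $M<\infty$. We denote it by $\tb$. The number $h$ is its effective bandwidth \citep{Silverman}.

A \emph{penalty} is a concave nondecreasing function $p\not\equiv0$ on $[0,\infty)$ with $p(0)=0$. It may jump at zero. The criterion is coercive and weakly lower semicontinuous, so a minimizer exists. The \emph{level} of $p$ is the unique $\tau>0$ such that
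\[
p(\tau)=\tau^2.
\]
The choice that corresponds to \citet{LCWW} is $p=Mp_\lambda$, where $p_\lambda$ is the SCAD function with shape parameter $3.7$. We need only the bounds
\begin{equation}
\min(\lambda u,\lambda^2)\le p_\lambda(u)\le\min(\lambda u,\,2.35\lambda^2).\label{eq:scad}
\end{equation}

\subsection{The Minimal Penalty}

For a resolution $r\le h$, define
\[
\lambda_r=\eps\sqrt{\frac{\log(1/r)}{r}},\qquad u_r=\lambda_r\Big(\frac rh\Big)^{2m}.
\]
The largest average of the noise over a window of width $r$ is of order $\lambda_r$. This is the universal threshold of \citet{DJ}, with the dependence on scale used by \citet{DS}. The smoother responds to such a window with a bump of height about $u_r$. The bump improves the fit by about $ru_r\lambda_r$ and costs about $rp(u_r)$. This suggests the \emph{sparsity index}
\begin{equation}
\Theta=\inf_{1/M\le r\le h}\frac{p(u_r)}{u_r\lambda_r},\label{eq:index}
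\end{equation}
where $r$ ranges over $(0,h]$ if $M=\infty$.

The \emph{minimal penalty} $p_*$ is the least penalty whose graph lies on or above all the points $(u_r,u_r\lambda_r)$. Since $p/\Theta$ is such a penalty whenever $\Theta>0$, we have
\[
\Theta=\inf_{u>0}p(u)/p_*(u).
\]
For small $h$ the function $p_*$ has three parts. It is linear with slope $\lambda_{1/M}$ on $[0,u_{1/M}]$, a part that is absent when $M=\infty$. It equals the constant $\lambda_h^2$ on $[\lambda_h,\infty)$. In between, the points that define it satisfy
\[
u_r\lambda_r=\gamma^{q-1}u_r^{\,q}\{\eps^2\log(1/r)\}^{1-q/2},\qquad q=\frac{4m-2}{4m-1}.
\]
Like SCAD, the minimal penalty is first linear and finally flat, but its middle part follows a power law with a logarithmic correction. For the cubic smoothing spline, $m=2$ and $q=6/7$.

\subsection{Computation}

For finite $M$, call $f$ a \emph{near-minimizer} if $Q(f)\le\min Q+\eps^2(Mh)^{-2m}$ and $Q$ cannot be lowered by setting one value of $f$ to zero. For $M=\infty$ the term means a global minimizer. We prove Theorem~\ref{thm:sparse}(i) and the bound \eqref{eq:upper} for all near-minimizers.

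When $M$ is finite and $Mh\ge1$, a near-minimizer can be found with polynomially many operations and evaluations of $p$. From $Q(\hb)\le0$ we get $\|\hb\|_\infty\le H=2\sqrt M\|Y\|$. Round $\hb$ towards zero on a lattice $\zeta\mathbb Z$. This does not increase the last term of $Q$, and it changes the others by at most $C(Mh)^{2m}H\zeta$. Hence, for $\zeta=c\eps^2(Mh)^{-4m}/H$ with $c$ small, the minimizer of $Q$ over functions with values in $\zeta\mathbb Z\cap[-H,H]$ is a near-minimizer. Each summand of $Q$ involves at most $m+1$ consecutive values. Dynamic programming around the circle therefore finds this minimizer in $O\{M(1+2H/\zeta)^{2m+1}\}$ steps, which is polynomial in $M$ and $\|Y\|/\eps$.

\section{Theoretical Properties}\label{sec:theory}

Let $S=\{t:\beta(t)\neq0\}$, with the convention $\dist(t,\emptyset)=\infty$. Unless stated otherwise, $c$ and $C$, with or without subscripts, are positive constants that depend only on $m$. In particular they do not depend on $M$, $\eps$, $h$ or $p$. We use the following conditions.
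\begin{itemize}[leftmargin=3pc]
\item[(C1)] The curve $\beta$ belongs to the class $\mathcal B(R)$ of periodic functions whose derivative of order $m-1$ is Lipschitz with constant $R$.
\item[(C2)] $C_1/M\le h\le1/C_1$, for a sufficiently large constant $C_1$.
\end{itemize}
Condition (C1) places no restriction on the number of null intervals or on how slowly $\beta$ leaves zero. Condition (C2) places no upper bound on $M$. Put
\[
\rho=\tau+Rh^m.
\]

The first theorem is the counterpart for curves of the sparsity condition of Fan and Li.

\begin{theorem}\label{thm:sparse}
There are constants $0<c_0<1<C_0$ such that the following hold under (C1) and (C2).
\begin{enumerate}
\item If $\Theta\ge C_0$, then with probability at least $1-h$ every global minimizer satisfies
\[
\hb(t)=0\quad\text{for all $t$ with}\quad \dist(t,S)\ge Ch\log(2+\rho/\lambda_h).
\]
\item If $\Theta<c_0$, then with probability at least $1-h$ no global minimizer vanishes on any interval of length $\sqrt h$.
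\end{enumerate}
\end{theorem}

Call a tuning $(p,h)$ that satisfies (C2) \emph{sparse} if, for at least one $\beta\in\mathcal B(R)$, the estimate has a null interval of length $\sqrt h$ with probability at least $1/2$. This is a weak requirement. By Theorem~\ref{thm:sparse}, it is implied by $\Theta\ge C_0$ and it implies $\Theta\ge c_0$. We measure accuracy by the worst-case error
\[
\Err(p,h)=\inf\big\{\delta: P(\|\hb-\beta\|_\infty\le\delta)\ge3/4\text{ for all }\beta\in\mathcal B(R)\big\},
\]
where ties among minimizers are broken in any measurable way.

\begin{theorem}\label{thm:error}
Assume (C1), (C2) and $\Theta\ge c_0$.
\begin{enumerate}
\item With probability at least $1-h$, every global minimizer satisfies
\begin{equation}
\|\hb-\beta\|_\infty\le C\rho.\label{eq:upper}
\end{equation}
If $p$ is constant on $[u_0,\infty)$, then on the same event
\[
|\hb(t)-\tb(t)|\le C\tau\exp\{-c\dist(t,U)/h\},\qquad U=\{t:|\beta(t)|\le u_0+C\rho\}.
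\]
\item The bound is sharp: $c\rho\le\Err(p,h)\le C\rho$.
\end{enumerate}
\end{theorem}

Thus $\hb$ has the correct sign wherever $|\beta|>C\rho$. For an eventually flat penalty, it agrees with the smoothing spline up to an exponentially small error well inside the region where the signal is large.

We now let $M=\infty$, where the constants can be found exactly. Define
\begin{equation}
\kappa=\inf_{0\ne\psi\in C_c^\infty(\R)}\frac{\|D^m\psi\|^2+\int|\psi|^q}{\|\psi\|}.\label{eq:kappa}
\end{equation}
This is the best constant in an inequality of the type studied by \citet{Nagy} and \citet{Gabushin}. We verify in the Appendix that $\kappa\ge1$, and that $\kappa=2\sqrt2$ when $m=1$. For small $u$, put
\[
\pi_1(u)=\gamma^{q-1}u^q\left\{\frac{16\,\eps^2\log(1/u)}{(4m-1)\kappa^2}\right\}^{1-q/2},\qquad
\pi_2(u)=\gamma^{q-1}u^q\left\{\frac{8\,\eps^2\log\log(1/u)}{\kappa^2}\right\}^{1-q/2}.
\]
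Local minimizers are defined with respect to the norm of $H^m(\T)$.

\begin{theorem}\label{thm:exact}
Let $M=\infty$, and fix any $\eps>0$, $\gamma>0$, $\beta\in L^2(\T)$ and penalty $p$. All limits are taken as $u\downarrow0$.
\begin{enumerate}
\item If $\liminf p/\pi_1>1$, then with positive probability $\hb\equiv0$ is the only global minimizer.
\item If $\limsup p/\pi_1<1$, then almost surely no local minimizer vanishes on any interval.
\item If $\liminf p/\pi_2>1$, then for each $a<1$, with positive probability, every global minimizer vanishes on a set of measure greater than $a$.
\item If $\limsup p/\pi_2<1$, then almost surely the zero set of every local minimizer has measure zero.
\end{enumerate}
\end{theorem}

The first threshold corresponds to L\'evy's modulus of continuity and the second to the law of the iterated logarithm. Between them, the zero set is almost surely nowhere dense, yet it has positive measure with positive probability. Part (iv) covers every penalty with a finite slope at zero. In continuous time, therefore, the lasso and every fixed multiple of the functional SCAD give estimates that are nonzero almost everywhere, even when $\beta\equiv0$.

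\section{Applications}\label{sec:app}

In asymptotic statements we take $\eps=\sigma/\sqrt n$ and let $n\to\infty$. Implied constants may then depend on $m$, $\sigma$ and $R>0$, which are fixed.

\subsection{Functional SCAD}

\begin{corollary}\label{cor:opt}
Let $h=(\log n/n)^{1/(2m+1)}$ and $M\ge C_1/h$. Take either $p=C_0p_*$ or, if $M\le n$, the functional SCAD $p=Mp_\lambda$ with $\lambda=C_0\lambda_h/\sqrt M$. Uniformly in $M$ and in $\beta\in\mathcal B(R)$, with probability tending to one,
\[
\|\hb-\beta\|_\infty=O\big\{(\log n/n)^{m/(2m+1)}\big\},
\]
and $\hb$ vanishes outside an $O(h)$ neighborhood of $S$.
\end{corollary}

\begin{proof}
For $C_0p_*$ we have $\Theta=C_0$ and $\tau=\sqrt{C_0}\lambda_h$. For the functional SCAD, \eqref{eq:scad} gives $\tau\le2C_0\lambda_h$ and
\[
\Theta\ge\min(M\lambda/\lambda_{1/M},\,M\lambda^2/\lambda_h^2).
\]
This is at least $C_0$ once $h\log M\le\log(1/h)$, which holds for large $n$. In both cases $\rho\asymp\lambda_h\asymp h^m$, and Theorems~\ref{thm:sparse} and~\ref{thm:error} apply.
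\end{proof}

This is the minimax rate for the uniform norm \citep{Stone}, so exact zeros cost nothing in rate.

A multiplier that grows with the grid is essential. Suppose that $p=Kp_\lambda$ with $K\ge1$ is sparse. Taking $r=1/M$ in \eqref{eq:index} gives $K\lambda\ge c_0\lambda_{1/M}$, and \eqref{eq:scad} gives $\tau\ge\sqrt K\lambda$. Hence
\[
\Err(Kp_\lambda,h)\ge c\,\eps\sqrt{M\log M/K}.
\]
In the setting of Corollary~\ref{cor:opt}, the minimax rate therefore requires $K\gtrsim Mh$.

\subsection{Continuity in the Data}

The continuity property of \citet{FL} asks that the scalar problem $\min_v\{(v-z)^2+p(|v|)\}$ have a solution $T(z)$ that is continuous in $z$. It holds for the lasso and for unscaled SCAD. It is also necessary for $\hb$ to be a continuous function of $Y$, because for constant data $Y\equiv z$ the minimizers of $Q$ are the constants that solve the scalar problem.

\begin{corollary}\label{cor:cont}
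Let $M<\infty$. If $p$ has the continuity property and $(p,h)$ is sparse, then
\[
\Err(p,h)\ge c\,\eps\sqrt{M\log M}.
\]
\end{corollary}

\begin{proof}
Comparing $T=T(z)$ with $v=z$ gives $(T-z)^2\le p(|T-z|)$, so $|T-z|\le\tau$. Since $T(0)=0$ and $T$ is continuous, each $u>0$ equals $T(z)$ for some $z\le u+\tau$. Comparing with $v=0$ gives $p(u)/u\le2z\le2u+2\tau$. Letting $u\downarrow0$ and using \eqref{eq:index}, we obtain $2\tau\ge p'(0+)\ge c_0\lambda_{1/M}$. Now apply Theorem~\ref{thm:error}(ii).
\end{proof}

The lower bound is the order of the uniform error of the raw data $Y$. When $M=n$ it diverges. An estimator of the form \eqref{eq:Q} that satisfies (C2) then cannot be continuous, sparse and uniformly consistent at once.

\subsection{Bridge Penalties}

\begin{corollary}\label{cor:bridge}
Let $M=n$ and $p(u)=\lambda u^\alpha$, with $0<\alpha<1$ fixed. The infimum of $\Err(p,h)$ over all sparse choices of $(\lambda,h)$ is of exact order
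\[
\big(n^{-\omega}\sqrt{\log n}\big)^{m/(m+\omega)},\qquad \omega=\min\left\{\frac12,\frac{2m(1-\alpha)}{2-\alpha}\right\}.
\]
This is the minimax rate if and only if $\alpha\le q$.
\end{corollary}

\begin{proof}
Let $\omega'=2m(1-\alpha)/(2-\alpha)$. Since $\lambda=\tau^{2-\alpha}$, definition \eqref{eq:index} reads
\[
\tau=\Theta^{1/(2-\alpha)}\max_{1/n\le r\le h}\lambda_r(r/h)^{\omega'}.
\]
The maximum is at most $\sigma\sqrt{\log n}\,(nh)^{-\omega}$. It has this order if $\omega'\le1/2$, by taking $r=1/n$. It also has this order if $\omega'>1/2$ and $h\le n^{-1/(4m+2)}$, by taking $r=h$. In the remaining case $h^m$ already exceeds the stated rate. Minimizing $\sqrt{\log n}\,(nh)^{-\omega}+h^m$ over $h$ and applying Theorem~\ref{thm:error}(ii) gives the lower bound. The minimizing $h$ satisfies (C2) for large $n$, and choosing $\lambda$ so that $\Theta=C_0$ attains the bound. Finally, $\omega'\ge1/2$ is equivalent to $\alpha\le q$.
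\end{proof}

\subsection{Functional Linear Regression}

The exponent $q$ also governs the model of \citet{LCWW} when there is no knot restriction and the covariates are only assumed square integrable. Given $X=(X_1,\ldots,X_n)\in L^2(\T)^n$ and $Y\in\R^n$, consider
\[
Q_n(f)=\frac1n\sum_{i=1}^n\Big(Y_i-\int X_if\Big)^2+\gamma\int(D^mf)^2+\int p(|f|),\qquad f\in H^m(\T).
\]

\begin{theorem}\label{thm:flr}
Fix $n$, $\gamma>0$ and a penalty $p$.
\begin{enumerate}
\item If $\liminf_{u\downarrow0}p(u)/u^q>0$, then for every $X$ the only global minimizer of $Q_n$ is zero for all $Y$ in a neighborhood of the origin.
\item Otherwise, for all $X$ in a dense $G_\delta$ subset of $L^2(\T)^n$ and all $Y\ne0$, no local minimizer of $Q_n$ vanishes on any interval.
\end{enumerate}
\end{theorem}

A generic element of $L^2$ is unbounded on every interval, so part (ii) says nothing about bounded covariates.

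\section{Concluding Remarks}\label{sec:conc}

A concave penalty makes a smoother locally sparse when it suppresses the noise at every resolution below the bandwidth, and failure at one resolution is enough to destroy the null intervals. The index $\Theta$ records whether this happens, and the level $\tau$ records the cost in accuracy.

Our smoothing results assume a periodic curve, a regular design and Gaussian errors, and the optimal tuning uses $m$ and $\sigma$. For finite $M$ we penalize grid values and their differences, rather than exact integrals of a B-spline expansion. The constants in Theorems~\ref{thm:sparse} and~\ref{thm:error} are not optimized. Theorem~\ref{thm:exact} does not treat a ratio $p/\pi_i$ that tends to one or oscillates around it. Theorem~\ref{thm:flr} concerns thresholding only, and gives no rate for functional linear regression.

\appendix
\section{Proofs}

\subsection{Preliminaries}

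Intervals are half open, and $B_r=B_r(x)=[x-r,x+r)$. Write
\[
E(f;I)=\int_I\{\gamma(D^mf)^2+p(|f|)\},\qquad E(f)=E(f;\T).
\]
By concavity, $p$ is subadditive, $p(vu)\ge vp(u)$ for $0\le v\le1$, and $p(u)\le\tau^2+\tau u$.

\paragraph{A local inequality.} Let $I$ have length $w$ with $Mw\ge6m$, and put $|g|_I^2=\int_I\{g^2+w^{2m}(D^mg)^2\}$. Then
\begin{equation}
\sup_I|D^kg|\le Cw^{-k-1/2}|g|_I,\qquad 0\le k<m.\label{eq:sob}
\end{equation}
To see this, let $\pi$ be the Taylor polynomial of $g$ of degree $m-1$ at the first point of $I$. On a grid, use the Newton polynomial. Repeated integration or summation gives
\begin{equation}
\sup_I|D^k(g-\pi)|\le Cw^{m-k-1/2}\Big\{\int_I(D^mg)^2\Big\}^{1/2}.\label{eq:taylor}
\end{equation}
For $\pi$ itself, \eqref{eq:sob} is the equivalence of norms on polynomials of degree less than $m$. It is uniform in the number of grid points because Riemann sums converge.

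\paragraph{Cutoffs.} Let $I$ be any interval, and let $J$ be the union of the two adjacent intervals of length $w$, where $Mw\ge6m$. A \emph{cutoff for $(I,J)$} is a smooth $\chi$ with values in $[0,1]$ that equals one within $w/3$ of $I$, vanishes beyond $2w/3$, and has $k$th derivative at most $Cw^{-k}$ in absolute value for $k\le m$. Then $D^m(\chi g)$ equals $D^mg$ on $I$ and vanishes outside $I\cup J$. The Leibniz rule
\[
D^m(\chi g)(t)=\sum_{k=0}^m\binom mk D^kg(t)\,D^{m-k}\chi(t+k/M)
\]
and \eqref{eq:sob} give
\begin{equation}
\int_J\{D^m(\chi g)\}^2+\int_J\{D^m(g-\chi g)\}^2\le C\int_J\{(D^mg)^2+w^{-2m}g^2\}.\label{eq:cut}
\end{equation}

\paragraph{The noise.} For $I$ of length $w$ with $Mw\ge6m$, let $Z(I)=\sup\{\xi(g1_I):|g|_I\le1\}$. Let $V(t)$ be $\xi$ applied to the indicator of the part of $I$ up to $t$. Integration or summation by parts gives
\[
|\xi(g1_I)|\le|\xi(1_I)|\sup_I|g|+\Big(\int_IV^2\Big)^{1/2}\Big\{\int_I(Dg)^2\Big\}^{1/2}.
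\]
By \eqref{eq:sob}, the mean of $Z(I)$ is at most $C$. The supremum of a centered Gaussian process with variances at most one exceeds its mean by $z$ with probability at most $\exp(-z^2/2)$; this is the Gaussian concentration inequality \citep{Borell}. Hence $P\{Z(I)>C+z\}\le\exp(-z^2/2)$.

Let $\mathcal P_r$ be the partition of $\T$ into $\lfloor1/r\rfloor$ equal intervals. Let $\Omega$ be the event that $Z(I)\le C+\sqrt{6\log(1/r)}$ for all $I\in\mathcal P_r$ and all $r=2^{-k}h$ with $k\ge0$ and $Mr\ge6m$. Then $P(\Omega^c)\le\sum_k4^{-k}h^2\le h$.

A function $\phi$ supported in $B_r(x)$ meets at most three members of $\mathcal P_r$, and it satisfies the Poincar\'e inequality $\|\phi\|\le Cr^m\|D^m\phi\|$. So on $\Omega$, for all these $r$, all $x$ and all such $\phi$,
\begin{equation}
|\xi(\phi)|\le C\sqrt{\log(1/r)}\;r^m\|D^m\phi\|.\label{eq:noise}
\end{equation}

\subsection{Two Lemmas}

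The first lemma controls the estimate at the scale $h$. We call the members $I_j$ of $\mathcal P_h$ cells.

\begin{lemma}\label{lem:loc}
Assume (C1) and (C2).
\begin{enumerate}
\item On $\Omega$, if $\hb$ is a near-minimizer and $g=\hb-\beta$, then for every cell
\[
\int_{I_j}g^2+E(g;I_j)\le Ch\big[\lambda_h^2+\rho^2\exp\{-c\dist(I_j,S)/h\}\big].
\]
In particular, $\|g\|_\infty\le C(\lambda_h+\rho)$. This also holds for $p\equiv0$, with $\tau=0$.
\item Let $\hb$ be a global minimizer. Suppose that for each $t$ outside a set $U$, the function $p(|\cdot|)$ is constant between $\tb(t)$ and $\hb(t)$. Then $|\hb(t)-\tb(t)|\le C\tau\exp\{-c\dist(t,U)/h\}$. In particular, $\|\hb-\tb\|_\infty\le C\tau$ always holds.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $\|g\|_j^2=\int_{I_j}\{g^2+\gamma(D^mg)^2\}$. Up to a constant,
\[
Q(\beta+g)=\sum_j\|g\|_j^2-2\ell(g)+\int p(|\beta+g|),\qquad \ell(g)=\eps\xi(g)-\gamma\int D^m\beta\,D^mg.
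\]
Call a cell active if it lies within $h$ of $S$. Let $a_j=h\lambda_h^2+h\rho^2$ for active cells, and $a_j=h\lambda_h^2$ for the others. We have $|D^m\beta|\le R$, and $\beta=D^m\beta=0$ on inactive cells. So on $\Omega$, $|\ell(\phi)|\le C\sum_j\sqrt{a_j}\|\phi\|_j$ for every $\phi$.

Let $I$ be a block of consecutive cells, $J$ its two neighboring cells, and $\chi$ a cutoff. We also allow $I=\T$, $J=\emptyset$ and $\chi\equiv1$. Compare $\hb$ with $\hb-\chi g$. The difference of the penalties,
\[
\Delta=p(|\beta+g|)-p(|\beta+g-\chi g|),
\]
is at least $-p(|g|)$ everywhere, and equals $p(|g|)$ on the inactive cells of $I$. On the active cells of $I$ we use $-p(|g|)\ge p(|g|)-g^2/4-6\tau^2$. By \eqref{eq:cut},
\[
2|\ell(\chi g)|\le\frac14\sum_I\|g\|_j^2+C\sum_J\|g\|_j^2+C\sum_{I\cup J}a_j.
\]
The tolerance of a near-minimizer is at most $h\lambda_h^2$. With $x_j=\|g\|_j^2+\int_{I_j}p(|g|)$, the comparison and \eqref{eq:cut} therefore give
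\begin{equation}
\sum_Ix_j\le C\sum_Jx_j+C\sum_{I\cup J}a_j.\label{eq:cacc}
\end{equation}

Fix $j$, and let $F_k$ and $A_k$ be the sums of $x_i$ and $a_i$ over cells at cyclic distance $|i-j|\le k$. Then $F_k\le C(F_{k+1}-F_k)+CA_{k+1}$ for all $k\ge0$. When $2k+3$ exceeds the number of cells, this follows from the case $I=\T$. Hence $F_k\le\{C/(C+1)\}F_{k+1}+A_{k+1}$, and iteration gives
\[
x_j\le C\sum_i\exp(-c|i-j|)\,a_i.
\]
This proves the first bound, and \eqref{eq:sob} gives the second.

(ii) Expand around $\tb$ instead, with $g=\hb-\tb$. Then $\ell=0$, since $\tb$ minimizes the quadratic part of $Q$. The difference $\Delta$ vanishes outside $U$, and $|\Delta|\le p(|g|)\le g^2/4+2\tau^2$ on $U$. So \eqref{eq:cacc} holds with $x_j=\|g\|_j^2$, where $a_j=h\tau^2$ if $I_j$ meets $U$ and $a_j=0$ otherwise. Conclude as before, and take $U=\T$ for the last claim.
\end{proof}

The second lemma passes from one scale to the next. For $r>0$ and $s>0$, define units of height and energy by
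\begin{equation}
u=s\,r^{2m-1/2}/\gamma,\qquad \en=s^2r^{2m}/\gamma,\qquad\text{so that}\qquad \en=su\sqrt r=r\,s^{2-q}\gamma^{q-1}u^q.\label{eq:units}
\end{equation}

\begin{lemma}\label{lem:half}
For each $0\le\theta<1$ there are $\eta,\delta\in(0,1)$ and $M_1\ge6m$, depending only on $m$ and $\theta$, with the following property. Let $r\le1/4$ and $Mr\ge M_1$, with $M=\infty$ if $\theta>0$. Suppose that
\begin{itemize}
\item[(a)] $r\,p(uv)/\en\ge v^q-\delta$ for $0\le v\le1$;
\item[(b)] $2|y(\phi)|\le s(\theta\kappa\|\phi\|+\delta r^m\|D^m\phi\|)$ for all $\phi$ supported in $B_r$;
\item[(c)] $Q(f)\le\min Q+\delta\en$ and $E(f;B_r)\le\eta\en$.
\end{itemize}
Then $\sup_{B_r}|f|\le u$ and $E(f;B_{r/2})\le4^{-m}\eta\en$.
\end{lemma}

\begin{proof}
For any cutoff $\chi$ we have $\|f-\chi f\|\le\|f\|$. So (c) gives
\begin{equation}
E(f)-E(f-\chi f)\le2y(\chi f)+\delta\en.\label{eq:comp}
\end{equation}
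Measure length, height and energy in the units $r$, $u$ and $\en$, and replace $p$ by $v\mapsto rp(uv)/\en$. By \eqref{eq:units}, we may then take $r=s=\gamma=u=\en=1$ in (a), (b), \eqref{eq:comp} and the energy bound.

Let $\delta\le\eta$ with $\eta$ small. By (a) and monotonicity, $\int_{B_1}\min(|f|,1)^q\le4\eta$. Hence $|f|\le(16\eta)^{1/q}$ outside a subset of $B_1$ of measure at most $1/4$. The rest of $B_1$ contains $m$ points that are at least $1/(4m)$ apart. By \eqref{eq:taylor}, $f$ is within $C\sqrt\eta$ of a polynomial of degree less than $m$ on $B_1$. Lagrange interpolation at those points gives $\sup_{B_1}|f|\le C\sqrt\eta\le1$, which is the first claim. It also follows that
\[
\int_{B_1}f^2\le\sup_{B_1}|f|^{2-q}\int_{B_1}|f|^q\le C\eta^{3/2}.
\]

Divide $B_1\setminus B_{1/2}$ into $N$ symmetric pairs of intervals of length $1/(2N)$. One pair $J$ has $E(f;J)\le\eta/N$. Let $I\supset B_{1/2}$ be the interval that it encloses, and let $\chi$ be a cutoff for $(I,J)$. This is possible with $M_1=12mN$. If $\eta\le N^{-4m-2}$, then \eqref{eq:cut} and the monotonicity of $p$ give
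\[
E(\chi f;J)+E(f-\chi f;J)\le C(\eta/N+N^{2m}\eta^{3/2})\le C\eta/N.
\]
Thus \eqref{eq:comp} implies $E(f;I)\le2y(\chi f)+C\eta/N+\delta$.

When $M=\infty$, the inequality defined by \eqref{eq:kappa} extends by mollification to compactly supported functions in $H^m$. Together with (a), it gives $\kappa\|\chi f\|\le E(\chi f)+2\delta$. This step is not needed when $\theta=0$. In either case (b) yields
\[
2y(\chi f)\le\theta E(f;I)+C\eta/N+C\delta.
\]
Therefore $(1-\theta)E(f;B_{1/2})\le C(\eta/N+\delta)$. Choose $N$ large, then $\eta$ small, then $\delta$ small.
\end{proof}

We use the lemma inductively. If $s=s(r)$ does not decrease when $r$ is halved, then $\en(r/2)\ge4^{-m}\en(r)$. The conclusion at scale $r$ then supplies the energy bound in (c) at scale $r/2$.

\subsection{Proof of Theorem~\ref{thm:sparse}}

(i) Work on $\Omega$. Let $\hb$ be a near-minimizer, and let $x$ satisfy the distance condition of the theorem with a large constant. Lemma~\ref{lem:loc}(i) gives $E(\hb;B_h(x))\le Ch\lambda_h^2$, and $y=\eps\xi$ on functions supported in $B_h(x)$.

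Apply Lemma~\ref{lem:half} with $\theta=0$, $r=2^{-k}h$ and $s=A\eps\sqrt{\log(1/r)}$, where $A\ge1$ is a constant. Then
\[
u=Au_r,\qquad \en=A^2ru_r\lambda_r\ge A^2\eps^2(Mh)^{-2m}.
\]
Choose $A$ so large that (b) follows from \eqref{eq:noise}, the tolerance is at most $\delta\en$, and $E(\hb;B_h)\le\eta\en(h)$. For (a), concavity gives
\[
rp(uv)/\en\ge rv\,p(u_r)/\en\ge\Theta v/A^2.
\]
This is at least $v^q-\delta$ on $[0,1]$ if $C_0\ge A^2\delta^{-1/q}$. By induction, $\sup_{B_r}|\hb|\le Au_r$ for all $r=2^{-k}h\ge M_1/M$. If $M=\infty$, letting $r\to0$ gives $\hb(x)=0$.

If $M<\infty$, take the last such $r$, so that $M_1\le Mr<2M_1$, and let $v=\hb(x)$. Applying \eqref{eq:noise} to the indicator of $\{x\}$ gives $|Y(x)|\le C\lambda_r$. Replace $v$ by zero. This increases the first three terms of $Q$ by at most
\[
CM^{-1}|v|(\lambda_r+\gamma M^{2m}Au_r)\le CAM^{-1}|v|\lambda_r.
\]
Since $|v|\le Au_r$, it decreases the last term by
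\[
M^{-1}p(|v|)\ge M^{-1}|v|\,\frac{p(Au_r)}{Au_r}\ge M^{-1}|v|\lambda_r\,\Theta/A.
\]
If $C_0>CA^2$, the criterion strictly decreases unless $v=0$. Hence $\hb(x)=0$.

(ii) Choose $r\in[1/M,h]$ with $p(u_r)<c_0u_r\lambda_r$. Fix a smooth $\psi$ with values in $[0,1]$, supported in $(-1,1)$ and equal to one on $[-1/2,1/2]$. For a point $x$, on the grid if $M<\infty$, put $\phi_x(t)=\sqrt{c_0}\,u_r\psi\{(t-x)/r\}$. Since $u_r\le\lambda_r$ and $r\ge1/M$,
\[
\|\phi_x\|^2+E(\phi_x)\le Cc_0ru_r\lambda_r,\qquad \|\phi_x\|\ge c\sqrt{c_0r}\,u_r.
\]
Suppose that a global minimizer vanishes within $(m+1)r$ of $x$. Comparing it with $\hb\pm\phi_x$ gives $2|y(\phi_x)|\le\|\phi_x\|^2+E(\phi_x)$. For a small enough $c_0$, this implies
\begin{equation}
\frac{|y(\phi_x)|}{\eps\|\phi_x\|}\le\frac12\sqrt{\log(1/r)}.\label{eq:quiet}
\end{equation}
The ratio is the absolute value of a normal variable with unit variance. Whatever its mean, \eqref{eq:quiet} fails with probability at least $cr^{1/4}$.

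Partition $\T$ into at most $3/\sqrt h$ intervals with lengths between $\sqrt h/3$ and $\sqrt h/2$. Each contains at least $c\sqrt h/r$ disjoint neighborhoods of radius $(m+1)r$, and the corresponding events \eqref{eq:quiet} are independent. Every interval of length $\sqrt h$ contains a member of the partition. So the probability that some global minimizer has a null interval of that length is at most
\[
3h^{-1/2}\exp(-c\sqrt h\,r^{-3/4})\le3h^{-1/2}\exp(-ch^{-1/4})\le h,
\]
provided that $C_1$ is large. \qed

\subsection{Proof of Theorem~\ref{thm:error}}

Taking $r=h$ in \eqref{eq:index} gives $p(\lambda_h)\ge c_0\lambda_h^2$. So $p(c_0\lambda_h)\ge c_0^2\lambda_h^2$, and $\tau\ge c_0\lambda_h$. By Lemma~\ref{lem:loc}(i), both $\hb$ and $\tb$ are within $C\rho$ of $\beta$ on $\Omega$. This proves \eqref{eq:upper}. Outside $U$, every value between $\tb(t)$ and $\hb(t)$ then has modulus at least $u_0$, so Lemma~\ref{lem:loc}(ii) completes part (i). The upper bound in (ii) follows.

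For the lower bound, let $K$ be a large constant. Suppose first that $Rh^m\le K\tau$. Take $\beta\equiv\tau/4$ and put $g=\hb-\beta$. If $\|g\|_\infty\le\tau/8$, then $\int p(|\hb|)\ge p(\tau/8)\ge\tau^2/8$. Hence
\begin{align*}
0\ge Q(\hb)&\ge\sum_j\|g\|_j^2-2\eps\xi(g)-\frac{\eps\tau}2|\xi(1)|-\frac{\tau^2}{16}+\frac{\tau^2}8\\
&\ge\frac{\tau^2}{16}-\frac{\eps\tau}2|\xi(1)|-C\eps^2\sum_jZ(I_j)^2.
\end{align*}
The two subtracted terms have total expectation at most $C(\eps\tau+\eps^2/h)\le C\tau^2/\sqrt{\log(1/h)}$. For large $C_1$, Markov's inequality shows that $\|g\|_\infty>\tau/8\ge c\rho$ with probability at least $1/2$.

Suppose now that $Rh^m>K\tau$. Take $\beta(t)=R\nu^{-m}\cos(\nu t)$ with $\nu=2\pi\lfloor1/h\rfloor$. The smoothing spline is linear in the data, and it multiplies this signal by $(1+\gamma\tilde\nu^{2m})^{-1}$. Here $\tilde\nu=2M\sin\{\nu/(2M)\}$, or $\tilde\nu=\nu$ if $M=\infty$. Since $\tilde\nu\ge1/h$, the bias of $\tb(0)$ is at least $cRh^m$ in absolute value. On $\Omega$ its random part is at most $C\lambda_h\le C\tau$, by Lemma~\ref{lem:loc}(i) with $p\equiv0$ and a zero curve. Lemma~\ref{lem:loc}(ii) now gives
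\[
\|\hb-\beta\|_\infty\ge cRh^m-C\tau,
\]
which is at least a constant multiple of $\rho$ if $K$ is large. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

\paragraph{The constant $\kappa$.} For $\psi\in C_c^\infty(\R)$ we have $\|\psi\|_\infty^2\le\|\psi\|\|D\psi\|\le\|\psi\|^{2-1/m}\|D^m\psi\|^{1/m}$. Inserting this in $\|\psi\|^2\le\|\psi\|_\infty^{2-q}\int|\psi|^q$ gives $\|\psi\|^{2-q}\le\|D^m\psi\|^{2(1-q)}\int|\psi|^q$. Hence $\kappa\ge1$.

For $m=1$, let $H=\|\psi\|_\infty$. Since $|\psi|$ rises to $H$ and returns to zero,
\[
\int\{(D\psi)^2+|\psi|^{2/3}-H^{-4/3}\psi^2\}\ge4\int_0^H(v^{2/3}-H^{-4/3}v^2)^{1/2}\,dv=2H^{4/3}.
\]
So the numerator in \eqref{eq:kappa} is at least $2H^{4/3}+H^{-4/3}\|\psi\|^2\ge2\sqrt2\|\psi\|$. The function $\sin^{3/2}(2t/3)$ on $[0,3\pi/2]$ gives equality, and mollifying it shows that $\kappa=2\sqrt2$.

\paragraph{Preparation.} By the Cameron--Martin theorem, the laws of $y$ for different $\beta\in L^2$ are equivalent. We therefore take $\beta=0$. In this proof constants may depend on all fixed quantities, and $r$ tends to zero through the values $2^{-k}$. Put
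\[
L_1(r)=\log(1/r),\qquad L_2(r)=\log\log(1/r),\qquad s=b\,(2\eps/\kappa)\sqrt{2L_i(r)},
\]
where $i\in\{1,2\}$ and $b>0$ will be chosen. In the units \eqref{eq:units} we have $\log(1/u)\sim(2m-1/2)\log(1/r)$. Hence, for each fixed $v>0$,
\begin{equation}
r\,\pi_i(uv)/\en\to b^{q-2}v^q.\label{eq:pi}
\end{equation}

For $d>0$, let
\[
N_d(x,r)=\sup_\phi\frac{|\xi(\phi)|}{\|\phi\|+d\,r^m\|D^m\phi\|},
\]
where $\phi\neq0$ is supported in $B_r(x)$. This is the supremum of a Gaussian process with variances at most one. Its mean is at most $C/d$, by the bound on the mean of $Z(I)$ and the Poincar\'e inequality. Gaussian concentration and the Borel--Cantelli lemma give, almost surely,
\begin{equation}
\limsup_{r\to0}\frac{\sup_xN_d(x,r)}{\sqrt{2L_1(r)}}\le1,\qquad
\limsup_{r\to0}\frac{N_d(x,r)}{\sqrt{2L_2(r)}}\le1,\label{eq:lil}
\end{equation}
the second for each fixed $x$. For the first, note that $N_d(x,r)\le N_{d/2^m}(x',2r)$, where $x'$ is the multiple of $r$ nearest to $x$, and take a union bound over the $1/r$ values of $x'$.

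\paragraph{Parts (i) and (iii).} Take $i=1$ and $i=2$, respectively. Choose $b>1$ with $b^{2-q}<\liminf p/\pi_i$, and choose $\theta\in(1/b,1)$. Let $\eta$ and $\delta$ be given by Lemma~\ref{lem:half}. Since $\pi_i(uv)\ge v^q\pi_i(u)$ for $v\le1$, \eqref{eq:pi} shows that (a) holds for all $r\le r_0$, if $r_0$ is small. Condition (b) holds at $x$ for all $r\le r_0$ on the event
\[
\mathcal A_x=\big\{N_{\delta/\kappa}(x,r)\le\theta b\sqrt{2L_i(r)}\text{ for all }r=2^{-k}\le r_0\big\}.
\]
Since $\theta b>1$, \eqref{eq:lil} lets us choose a dyadic $r_0$ such that $P(\bigcap_x\mathcal A_x)>0$ if $i=1$, and $P(\mathcal A_x)>a$ if $i=2$. The latter probability does not depend on $x$.

Let $\mathcal G=\{\sup_{[0,1]}|W|\le\zeta\}$, which has positive probability for every $\zeta>0$. On $\mathcal G$, integration by parts gives $|\xi(f)|\le C\zeta\|f\|_{H^m}$. Then $Q(\hb)\le0$ implies $E(\hb)\le C\zeta^2$, which is at most $\eta\en(r_0)$ for small $\zeta$. Iterating Lemma~\ref{lem:half} shows that on $\mathcal G\cap\mathcal A_x$ every global minimizer vanishes at $x$.

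The events $\mathcal G$, $\mathcal A_x$ and $\bigcap_x\mathcal A_x$ are closed symmetric convex sets of Brownian paths. The Gaussian correlation inequality \citep{Royen} states that $P(A\cap B)\ge P(A)P(B)$ for such sets under a centered Gaussian measure; it extends from finite dimensions by approximation with cylinder sets. For $i=1$ it gives $P(\mathcal G\cap\bigcap_x\mathcal A_x)>0$, which proves (i). For $i=2$ it gives $P(\mathcal A_x\mid\mathcal G)>a$. By Fubini's theorem, the measure of the set of $x$ for which $\mathcal A_x$ occurs has conditional mean greater than $a$. This proves (iii).

\paragraph{A perturbation.} Suppose that $\limsup p/\pi_i<1$. Choose $b<b'<b''<1$ with $\limsup p/\pi_i<b^{2-q}$. The ratio in \eqref{eq:kappa} is invariant under translations and under $\psi\mapsto w^{2m-1/2}\psi(\cdot/w)$. So there is a $\psi$ supported in $(1/2,1)$ whose ratio is less than $\kappa b'/b$. Put $\phi=\phi_{x,r}=u\psi\{(\cdot-x)/r\}$.

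We have $\|\phi\|^2=o(\en)$ and $s\|\phi\|=\en\|\psi\|$. The functions $rp(u|\psi|)/\en$ are uniformly bounded, by monotonicity and \eqref{eq:pi}, and their upper limit is at most $|\psi|^q$. By Fatou's lemma, for small $r$,
\[
\|\phi\|^2+E(\phi)\le\frac{\kappa b'}{b}\,\en\|\psi\|=2b'\eps\sqrt{2L_i(r)}\,\|\phi\|.
\]
Call $(x,r)$ \emph{excited} if $\xi(\phi)\ge b''\sqrt{2L_i(r)}\|\phi\|$. For small $r$ this has probability at least $\exp\{-b''L_i(r)\}$. For an excited pair and any $f$, subadditivity of $p$ gives
\[
Q(f+\phi)-Q(f)\le-c\,\en+C\Big[\en\int_{B_r(x)}\{f^2+(D^mf)^2\}\Big]^{1/2}.
\]
Also $\|\phi\|_{H^m}\to0$. Hence a local minimizer $f$ cannot satisfy
\begin{equation}
\int_{B_r(x)}\{f^2+(D^mf)^2\}=o\{r^{2m}L_i(r)\}\label{eq:flat}
\end{equation}
along any sequence of excited pairs with $r\to0$.

\paragraph{Part (ii).} Let $i=1$. An interval with rational endpoints contains at least $c/r$ disjoint intervals $B_r(x)$. The probability that none of these pairs is excited is at most $\exp(-cr^{b''-1})$, which is summable over dyadic $r$. So almost surely every interval contains an excited $B_r(x)$ for all small $r$. A function that vanishes on an interval satisfies \eqref{eq:flat} along these pairs, and so is not a local minimizer.

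\paragraph{Part (iv).} Let $i=2$. For fixed $x$, the functions $\phi_{x,2^{-k}}$ have disjoint supports. The pairs $(x,2^{-k})$ are therefore excited independently, with probabilities at least $ck^{-b''}$. So almost surely infinitely many are excited. By Fubini's theorem, almost surely, almost every $x$ has this property and also satisfies the second bound in \eqref{eq:lil} for all rational $d>0$.

On this event, suppose that the zero set $\mathcal Z$ of a local minimizer $f$ has positive measure. Choose such an $x$ that is a density point of $\mathcal Z$, and put
\[
F(r)=\int_{B_r}(D^mf)^2,\qquad \mu(r)=|B_r\setminus\mathcal Z|/r\to0.
\]
The functions $f,Df,\ldots,D^mf$ vanish almost everywhere on $\mathcal Z$. Integrating from a common zero in $B_r$ and using the Cauchy--Schwarz inequality on $B_r\setminus\mathcal Z$, we get
\begin{equation}
\sup_{B_r}|D^kf|\le Cr^{m-k-1/2}\sqrt{\mu(r)F(r)},\qquad k<m.\label{eq:dens}
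\end{equation}
Let $\chi$ be a cutoff for $(B_{r/2},B_r\setminus B_{r/2})$. By \eqref{eq:dens} and the Leibniz rule,
\[
\|D^m(\chi f)-\chi D^mf\|+r^{-m}\|\chi f\|\le C\sqrt{\mu(r)F(r)}.
\]
In particular $\|\chi f\|_{H^m}\to0$, so $Q(f)\le Q(f-\chi f)$ for small $r$. Passing from $f$ to $f-\chi f$ increases neither $\int f^2$ nor $\int p(|f|)$. Therefore
\[
\gamma F(r/2)\le C\sqrt{\mu(r)}F(r)+2\eps|\xi(\chi f)|.
\]
For every rational $d>0$ we also have
\[
|\xi(\chi f)|\le C\,N_d(x,r)\{\sqrt{\mu(r)}+d\}\,r^m\sqrt{F(r)},
\]
with $C$ independent of $d$. Put $G(r)=F(r)/\{r^{2m}L_2(r)\}$. Since $d$ is arbitrary, \eqref{eq:lil} gives $G(r/2)\le o(1)\{G(r)+1\}$, and so $G(r)\to0$. Together with \eqref{eq:dens}, this is \eqref{eq:flat} along the excited pairs at $x$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:flr}}

Here constants may depend on $m$, $\gamma$ and $p$.

(i) A global minimizer $f$ satisfies $E(f)\le Q_n(0)=n^{-1}\sum_iY_i^2$. When this is small, $f$ has oscillation at most $1/2$ and $\int p(|f|)<p(1/2)$. Hence $\|f\|_\infty\le1$ and $p(|f|)\ge c|f|^q$. Extend $f$ periodically to $\R$, and multiply it by a fixed cutoff that equals one on a period. Then \eqref{eq:kappa}, \eqref{eq:cut} and $f^2\le|f|^q$ give $\|f\|\le CE(f)$. Therefore
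\[
0\ge Q_n(f)-Q_n(0)\ge\Big(\frac1C-2\Big\|\frac1n\sum_iY_iX_i\Big\|\Big)\|f\|,
\]
which forces $f=0$ for small $Y$.

(ii) Choose $v_j\downarrow0$ with $k_j=p(v_j)/v_j^q\to0$. Put $s_j=\max\{k_j^{1/(2-q)},\sqrt{v_j}\}$, and define $r_j$ by $v_j=s_jr_j^{2m-1/2}$. Then $s_j\to0$ and $r_j\to0$. Let $\phi_j=v_j\psi(\cdot/r_j)$ for a fixed smooth bump with $0\le\psi\le1$. We have $\|\phi_j\|\asymp s_jr_j^{2m}$ and $E(\phi_j)\le Cs_j^2r_j^{2m}$. Thus $\|\phi_j\|_{H^m}\to0$ and $\|\phi_j\|^2+E(\phi_j)=o(\|\phi_j\|)$.

For an open interval $I$ with rational endpoints and an integer $k\ge1$, let $\mathcal U_{I,k}$ be the set of $X$ with the following property. For every unit vector $a\in\R^n$ there is a $\phi\in C_c^\infty(I)$ such that
\[
\|\phi\|_{H^m}<1/k,\qquad \sum_ia_i\int X_i\phi>k\{\|\phi\|^2+E(\phi)\}.
\]
This set is open, by compactness of the unit sphere.

To see that it is dense, fix $X$ and $\delta>0$. Take $n$ disjoint translates $\phi_j^{(1)},\ldots,\phi_j^{(n)}$ of $\phi_j$ in $I$, and add $\delta\phi_j^{(i)}/\|\phi_j\|$ to $X_i$. Given $a$, choose $i$ with $|a_i|\ge n^{-1/2}$ and take $\phi=\operatorname{sign}(a_i)\phi_j^{(i)}$. The original covariates contribute $o(\|\phi_j\|)$ to the sum, uniformly in $a$, because the supports shrink. The sum is therefore at least $\{\delta n^{-1/2}-o(1)\}\|\phi_j\|$, and the modified $X$ lies in $\mathcal U_{I,k}$ for large $j$. By Baire's theorem, $\bigcap_{I,k}\mathcal U_{I,k}$ is a dense $G_\delta$ set.

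Let $X$ belong to this set, let $Y\neq0$, and let $f$ vanish on some $I$. Let $a$ be the vector of residuals of $f$. For $\phi\in C_c^\infty(I)$,
\[
Q_n(f+\phi)-Q_n(f)=-\frac2n\sum_ia_i\int X_i\phi+\frac1n\sum_i\Big(\int X_i\phi\Big)^2+E(\phi).
\]
If $a\neq0$, this is negative for some $\phi$ of arbitrarily small norm. If $a=0$, then $f\ne0$ because $Y\ne0$. As $f$ vanishes on $I$, it is not constant, so $D^mf\ne0$. Then
\[
Q_n\{(1-t)f\}-Q_n(f)\le-2t\gamma\|D^mf\|^2+O(t^2)<0
\]
for small $t>0$. In neither case is $f$ a local minimizer. \qed

\begin{thebibliography}{99}\small

\bibitem[Alt and Caffarelli(1981)]{AC}
Alt, H.~W. and Caffarelli, L.~A. (1981). Existence and regularity for a minimum problem with free boundary. \emph{J. Reine Angew. Math.}, 325:105--144.

\bibitem[Alt and Phillips(1986)]{AP}
Alt, H.~W. and Phillips, D. (1986). A free boundary problem for semilinear elliptic equations. \emph{J. Reine Angew. Math.}, 368:63--107.

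\bibitem[Antoniadis and Fan(2001)]{AF}
Antoniadis, A. and Fan, J. (2001). Regularization of wavelet approximations. \emph{J. Amer. Statist. Assoc.}, 96:939--967.

\bibitem[Bernis(1984)]{Bernis}
Bernis, F. (1984). Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension $N$. \emph{Comm. Partial Differential Equations}, 9:271--312.

\bibitem[Borell(1975)]{Borell}
Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.}, 30:207--216.

\bibitem[Donoho and Johnstone(1994)]{DJ}
Donoho, D.~L. and Johnstone, I.~M. (1994). Ideal spatial adaptation by wavelet shrinkage. \emph{Biometrika}, 81:425--455.

\bibitem[D\"umbgen and Spokoiny(2001)]{DS}
D\"umbgen, L. and Spokoiny, V.~G. (2001). Multiscale testing of qualitative hypotheses. \emph{Ann. Statist.}, 29:124--152.

\bibitem[Fan and Li(2001)]{FL}
Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{J. Amer. Statist. Assoc.}, 96:1348--1360.

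\bibitem[Frank and Friedman(1993)]{FF}
Frank, I.~E. and Friedman, J.~H. (1993). A statistical view of some chemometrics regression tools. \emph{Technometrics}, 35:109--135.

\bibitem[Gabushin(1967)]{Gabushin}
Gabushin, V.~N. (1967). Inequalities for the norms of a function and its derivatives in metric $L_p$. \emph{Mat. Zametki}, 1:291--298.

\bibitem[Hall and Hooker(2016)]{HH}
Hall, P. and Hooker, G. (2016). Truncated linear models for functional data. \emph{J. R. Stat. Soc. Ser. B}, 78:637--653.

\bibitem[James et~al.(2009)]{JWZ}
James, G.~M., Wang, J. and Zhu, J. (2009). Functional linear regression that's interpretable. \emph{Ann. Statist.}, 37:2083--2108.

\bibitem[Lin et~al.(2015)]{LCWW}
Lin, Z., Cao, J., Wang, L. and Wang, H. (2015). A smooth and locally sparse estimator for functional linear regression via functional SCAD penalty. arXiv:1510.08547.

\bibitem[Nascimento and Zhang(2026)]{NZ}
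Nascimento, T.~M. and Zhang, L. (2026). Geometric estimates for solutions of semilinear equations with singular potentials. arXiv:2603.00765.

\bibitem[Park et~al.(2020)]{PAJ}
Park, J., Ahn, J. and Jeon, Y. (2020). Sparse functional linear discriminant analysis. arXiv:2012.06488.

\bibitem[Royen(2014)]{Royen}
Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. \emph{Far East J. Theor. Stat.}, 48:139--145.

\bibitem[Silverman(1984)]{Silverman}
Silverman, B.~W. (1984). Spline smoothing: the equivalent variable kernel method. \emph{Ann. Statist.}, 12:898--916.

\bibitem[Stone(1982)]{Stone}
Stone, C.~J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.}, 10:1040--1053.

\bibitem[Sz.-Nagy(1941)]{Nagy}
Sz.-Nagy, B. (1941). \"Uber Integralungleichungen zwischen einer Funktion und ihrer Ableitung. \emph{Acta Sci. Math. (Szeged)}, 10:64--74.

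\bibitem[Wang and Kai(2015)]{WK}
Wang, H. and Kai, B. (2015). Functional sparsity: global versus local. \emph{Statist. Sinica}, 25:1337--1354.

\bibitem[Wang et~al.(2020)]{WMBL}
Wang, Z., Magnotti, J., Beauchamp, M.~S. and Li, M. (2020). Functional group bridge for simultaneous regression and support estimation. arXiv:2006.10163.

\bibitem[Whittaker(1923)]{Whittaker}
Whittaker, E.~T. (1923). On a new method of graduation. \emph{Proc. Edinburgh Math. Soc.}, 41:63--75.

\bibitem[Widman(1971)]{Widman}
Widman, K.-O. (1971). H\"older continuity of solutions of elliptic systems. \emph{Manuscripta Math.}, 5:299--308.

\bibitem[Zhou et~al.(2013)]{ZWW}
Zhou, J., Wang, N.-Y. and Wang, N. (2013). Functional linear model with zero-value coefficient function at sub-regions. \emph{Statist. Sinica}, 23:25--50.

\end{thebibliography}

\end{document}
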